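# Calibrating Generalized Posteriors for All Functionals by a Random Shift of the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized posteriors can be calibrated for smooth functionals of a regular target, but not for all functionals of a fixed parameter. We show that this obstruction disappears when the prior, and with it the penalized population target, receives a small random shift before the data are seen. We construct a calibrated posterior, free of the learning rate, that is close in total variation to a true conditional distribution of the shifted target. Its credible bounds have asymptotically correct coverage, over the data and the shift, for every measurable functional, including functionals selected from the fit. The error bound is nonasymptotic and requires no identifiability, curvature, convexity, or smoothness of the penalty. In identified problems, a shift whose covariance exceeds four times the score covariance suffices, and no procedure can lower the constant four. Without identifiability, the shift must diverge relative to the sampling error, and arbitrarily slow divergence suffices.

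*Keywords: False confidence; Generalized Bayes; Learning rate; Non-smooth penalty; Post-selection inference; Randomization; Singular model.*

## 1 Introduction

A generalized posterior updates a prior with an exponentiated loss (Bissiri et al., 2016). When the penalty that defines the prior grows with the sample size, the posterior concentrates at a minimizer of the penalized population risk. Its draws can be used to answer any question about that minimizer, such as which coefficients vanish, which is largest, or what a nonlinear model predicts. Such answers are useful only if the reported probabilities agree with frequencies in repeated sampling.

Existing calibrations give this agreement for restricted questions. Learning-rate selection aims at a given credible set or at a covariance (Syring and Martin, 2019; Lyddon et al., 2019; Onizuka, 2026; Tanaka, 2026). Extending Shaby (2014), Tamano and Tomo (2025) show that an affine map of the draws yields valid intervals for smooth functionals at every learning rate. Their results need an interior target with nonsingular curvature. For non-smooth penalties they are pointwise and assume strict complementarity, and singular models are left open. Bochkina and Green (2014) and Brunel (2026) derive limiting posterior shapes at boundary points.

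Some restriction is unavoidable for a fixed target. Data-dependent probability distributions tend to assign high probability to certain false hypotheses (Balch et al., 2019; Martin, 2024). Non-differentiable functionals admit no locally quantile-unbiased estimators (Hirano and Porter, 2012), and post-selection distributions cannot be estimated uniformly (Leeb and Pötscher, 2006).

In this paper, we use a feature of the framework of Tamano and Tomo: the target depends on the prior, and moving the prior center has the same effect as moving the score. The analyst can therefore randomize the target without knowing the sampling law.

- First, we construct draws that are nearly exchangeable with the randomized target, uniformly over penalties and population risks (Theorems 3.1 and 4.2).
- Second, we determine how much randomization any procedure needs. The threshold is two standard errors in regular problems, and no finite number of standard errors suffices in general (Theorem 4.4 and Proposition 4.5).
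- Third, we show that the spread of the draws is essentially the smallest possible in regular problems and approaches the sandwich covariance as the shift grows (Proposition 4.3 and Theorem 4.4).

Several ingredients come from elsewhere. Drawing by perturbing an estimating equation is due to Parzen et al. (1994), and coverage averaged over nearby parameters was studied by Stein (1985) and Woodroofe (1986). Our Gaussian decomposition is that of randomized selective inference and data fission (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025), which Perry et al. (2026) apply to scores of penalized M-estimators. There the noise separates selection from inference, whereas here it enters the target. Changes of variables for randomly tilted objectives appear in Chaudhuri et al. (2011) and Barber and Janson (2022), and generic tilts are known to regularize semialgebraic optimization problems (Drusvyatskiy et al., 2016).

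## 2 Problem setup

We begin with the loss and the penalty. Let $\mathcal D_n$ be the data, $s_n$ a deterministic effective sample size, $\bar M_n$ a normalized empirical loss, and $\bar M$ its deterministic population counterpart. Both losses are continuous on $\mathbb R^p$. Let $\rho:\mathbb R^p\to(-\infty,\infty]$ be lower semicontinuous, finite somewhere, and infinite outside a closed parameter space $\Theta$. The regularization parameter is absorbed into $\rho$. Put
$$
G_n=\bar M_n+\rho,\qquad G=\bar M+\rho .
$$
We assume that $\Theta$ is compact or that both criteria grow superlinearly. All these objects may change with $n$.

Next we introduce shifts of the prior. For a *tilt* $u\in\mathbb R^p$ and a learning rate $\eta>0$, the generalized posterior has density proportional to
$$
\exp\bigl[-\eta\{s_nG_n(\theta)-\sqrt{s_n}\,u^\top\theta\}\bigr]. \tag{2.1}
$$
If $\rho$ contains a ridge term $\lambda\|\theta-m_0\|^2/2$, the tilt moves the prior center from $m_0$ to $m_0+u/(\lambda\sqrt{s_n})$. The posterior mode and the penalized population target are measurable selections
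$$
T_n(u)\in\arg\min_\theta\{\sqrt{s_n}\,G_n(\theta)-u^\top\theta\},\qquad
T(u)\in\arg\min_\theta\{\sqrt{s_n}\,G(\theta)-u^\top\theta\}.
$$
Neither depends on $\eta$. The analyst draws $v\sim N(0,\tau^2I)$ independently of the data and adopts the prior with tilt $v$. The target of inference is the population target under that prior,
$$
\theta^v=T(v).
$$
Unless stated otherwise, probabilities refer to the data, $v$, and the simulation jointly. No prior is placed on the sampling law.

We measure calibration as follows. For a random probability measure $Q$, a Borel function $g:\mathbb R^p\to\mathbb R$, and an independent uniform variable $V_0$ on $(0,1)$, let
$$
\pi_g=Q\{g<g(\theta^v)\}+V_0\,Q\{g=g(\theta^v)\},\qquad
\Delta(Q)=\sup_g\sup_{0<\alpha<1}|P(\pi_g\le\alpha)-\alpha| .
$$
Thus $\Delta(Q)$ is the largest coverage error of a one-sided credible bound, over all functionals and levels, with ties randomized.

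We write $\|\cdot\|$ for Euclidean and operator norms, $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$, and $T_\#\mu$ for an image measure. Suprema are assumed measurable. Define
$$
W_n=\sqrt{s_n}(\bar M_n-\bar M),\qquad S_n=-\nabla W_n,
$$
and let $\hat K_n(\theta)$ be a positive semidefinite estimator of the covariance of $S_n(\theta)$.

The conditions involve a deterministic closed ball $\mathcal N$ of radius $R>0$ and numbers $\delta>0$, $\Lambda\ge1$, and $\sigma,\gamma\in(0,1]$.

**Assumption 2.1 (Score regularity).** The function $W_n$ is $C^1$ on $\mathcal N$. There is a positive semidefinite matrix function $K$ on $\mathcal N$, bounded by $\Lambda$ and $\Lambda$-Lipschitz, with the following properties.

(i) For each $\theta\in\mathcal N$ and each $C^3$ function $f$ whose derivatives of orders $0$ to $3$ are bounded by one,
$$
\Bigl|\mathbb Ef\{S_n(\theta)\}-\int f\,dN\{0,K(\theta)\}\Bigr|\le\delta .
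$$

(ii) On a data event $E$ of probability at least $1-\delta$, the map $S_n$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathcal N$, and $\sup_{\mathcal N}\|\hat K_n-K\|\le\delta$.

This assumption concerns only the sampling noise. It allows dependent data and a singular $K$, and it does not restrict $G$.

**Assumption 2.2 (Size of the tilt).** For all $\theta\in\mathcal N$, $\;4\{\|K(\theta)\|+\sigma^2\}\le(1-\gamma)\tau^2$.

## 3 Main results

This section constructs the calibrated posterior and bounds its error. The proofs are in Section A.

The construction makes a location–scale adjustment of the tilt and then passes to the posterior mode. Define
$$
b(x)=\frac{\tau^2}{2}\Bigl\{1-(1-4x/\tau^2)_+^{1/2}\Bigr\},
$$
and apply $b$ to symmetric matrices through their eigenvalues. For $0\le x\le\tau^2/4$, it is the smaller solution of $b-b^2/\tau^2=x$, and $x\le b(x)\le2x$. With independent standard normal vectors $\zeta$ and $\xi$, set
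$$
\begin{gathered}
\tilde\theta_n=T_n(v),\qquad \hat B=b\{\hat K_n(\tilde\theta_n)+\sigma^2I\},\qquad
\hat u=(I-\tau^{-2}\hat B)v+\sigma\zeta,\\
\hat\theta_n=T_n(\hat u),\qquad \theta_{\rm calib}=T_n(\hat u+\hat B^{1/2}\xi).
\end{gathered}\tag{3.1}
$$
We call $\hat\theta_n$ the center and $Q_n=\operatorname{Law}(\theta_{\rm calib}\mid\mathcal D_n,v,\zeta)$ the calibrated posterior. Further draws use fresh copies of $\xi$. The term $\sigma\zeta$ smooths scores that are discrete or have singular covariance.

An idealized case explains the formulas. Suppose that $S_n\sim N(0,K)$ does not depend on $\theta$, that $K$ is known, and that $\sigma=0$. Then $T_n(u)=T(u+S_n)$. With $B=b(K)$ and $U=\hat u+S_n$, the equation $B-B^2/\tau^2=K$ makes $v-U$ independent of $U$, with law $N(0,B)$. Given $U$, the target $T(v)$ and the draw $T(U+B^{1/2}\xi)$ therefore have the same law, whatever the unknown map $T$ may be. The equation has a solution exactly when $\tau^2I\succeq4K$.

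In general, the score is evaluated at a minimizer that may depend discontinuously on both the data and the tilt. Our main result shows that the conclusion survives.

**Theorem 3.1 (Calibration for all functionals).** Suppose that Assumptions 2.1 and 2.2 hold, and that $\theta^v,\tilde\theta_n,\hat\theta_n,\theta_{\rm calib}$ all lie in $\mathcal N$ with probability at least $1-\delta$. Then there is a sigma-field $\mathcal G\subset\sigma(\mathcal D_n,v,\zeta)$, for which $\hat\theta_n$ is measurable, such that
$$
\varepsilon_n:=\mathbb E\bigl\|Q_n-\operatorname{Law}(\theta^v\mid\mathcal G)\bigr\|_{\rm TV}
\le C\Bigl\{\delta+\frac R\tau\log^3\Bigl(e+\frac\tau R\Bigr)\Bigr\}. \tag{3.2}
$$
The constant $C$ is at most a universal power of $2p\Lambda/(\sigma\gamma)$.

The condition on the four points is automatic when $\Theta\subset\mathcal N$. The ratio $R/\tau$ is small if the problem is identified, so that $R$ can shrink, or if $\tau$ is large. Because $C$ is polynomial, the dimension may grow. The following consequences do not refer to $\mathcal G$.

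**Corollary 3.2 (Coverage and selection).** Under the conditions of Theorem 3.1:

(i) $\Delta(Q_n)\le2\sqrt{\varepsilon_n}$, and the same bound holds when $g$ may depend measurably on $\hat\theta_n$. In particular, the closed equal-tailed interval of level $1-\alpha$ covers $g(\theta^v)$ with probability at least $1-\alpha-4\sqrt{\varepsilon_n}$.

(ii) For calibrated draws $\theta^{(1)},\dots,\theta^{(D+1)}$,
$$
\bigl\|\operatorname{Law}(\hat\theta_n,\theta^{(1)},\dots,\theta^{(D)},\theta^v)-\operatorname{Law}(\hat\theta_n,\theta^{(1)},\dots,\theta^{(D+1)})\bigr\|_{\rm TV}\le(2D+1)\varepsilon_n .
$$

By (ii), any region chosen after inspecting the center and $D$ draws has coverage within $(2D+1)\varepsilon_n$ of its expected calibrated probability. The choice may use the data and $v$ only through these quantities.

**Remark 3.3 (Relation to posterior sampling).** The law $Q_n$ is exactly invariant to the learning rate. Suppose that $\Theta$ is compact and equals the closure of its interior, and that $G_n$ is finite and continuous on $\Theta$. Then an independent sample from (2.1), at any $\eta$, becomes dense in $\Theta$. The sample point with the largest density under tilt $u$ converges to $T_n(u)$ whenever this mode is unique. So (3.1) is also a limit of resampling schemes applied to one posterior sample. Our bounds concern the exact modes.

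## 4 Plug-in calibration for independent observations

This section verifies the conditions for independent sampling units and shows that the requirements on the tilt are sharp. The proofs are in Section B.

Let $Y_1,\dots,Y_n$ be i.i.d. with law $P$, where a unit may be a cluster. Take $s_n=n$, $\bar M_n(\theta)=n^{-1}\sum_i\ell(\theta;Y_i)$, and $\bar M=\mathbb E\bar M_n$, with the loss normalized by $\ell(0;y)=0$. Let $K(\theta)$ and $\hat K_n(\theta)$ be the covariance and the centered sample covariance of $\nabla\ell(\theta;Y_i)$.

**Assumption 4.1 (Loss with Lipschitz gradient).** For a constant $c$, $\Theta\subset\{\|\theta\|\le c\}$. On $\{\|\theta\|\le3c\}$, we have $\|\nabla\ell\|\le c$ and
$$
\nabla\ell(\theta';y)-\nabla\ell(\theta;y)=\int_0^1\ddot\ell\{\theta+t(\theta'-\theta);y\}(\theta'-\theta)\,dt
$$
for a matrix function with $\|\ddot\ell\|\le c$. Each entry of $\ddot\ell$, indexed by $\theta$, forms a class whose $L^2$ covering numbers at radius $t<1$ are at most $(c/t)^c$ under every probability measure.

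The covering condition holds for Lipschitz Hessians and for Huber regression; see Section 5.

**Theorem 4.2 (Uniform calibration).** Suppose that Assumption 4.1 holds, and fix $p,c,\sigma,\gamma$. The sigma-field in (3.2) can be chosen so that the following hold uniformly over $P$, $\ell$, and $\rho$.

(i) With no further condition, for $\tau\ge1$ and $n_\tau=\min(\tau,\sqrt n)$,
$$
\varepsilon_n\le C_0\{\log(en_\tau)\}^{C_0}/n_\tau .
$$

(ii) Suppose that $G(\theta)-G(\theta^*)\ge\phi(\|\theta-\theta^*\|)$ for a minimizer $\theta^*$ and a fixed strictly increasing $\phi$ with $\phi(0)=0$. If $\tau$ is fixed and
$$
4\{\|K(\theta^*)\|+\sigma^2\}\le(1-2\gamma)\tau^2, \tag{4.1}
$$
then $\varepsilon_n\to0$.

(iii) If $\phi(t)=c_1t^2$ in (ii), then $\varepsilon_n\le C_0\{\log(en)\}^{C_0}/\sqrt n$ for every $\tau$ satisfying (4.1).

Here $C_0$ depends only on $p,c,\sigma,\gamma$, and, in (iii), on $c_1$.

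In (i), any $\tau\to\infty$ with $\tau=o(\sqrt n)$ calibrates every model with a vanishing change of the penalty. In (ii) and (iii), the change is of order $n^{-1/2}$. A normal tilt with any covariance $\Gamma\succ0$ reduces to the isotropic case by linear reparameterization. Since $\sigma$ and $\gamma$ are arbitrary, the sufficient condition in (ii) is then $\Gamma\succ4K(\theta^*)$.

We next describe the spread of the draws, with $P$, $\ell$, and $\rho$ fixed. Let $G^*(u)=\sup_\theta\{u^\top\theta-G(\theta)\}$. Call $u_0$ *regular* if $G(\theta)-u_0^\top\theta$ exceeds its minimum by at least a positive multiple of $\|\theta-\theta_0\|^2$, where $\theta_0$ is its minimizer, and if, for a symmetric matrix $A$,
$$
G^*(u_0+w)=G^*(u_0)+\theta_0^\top w+\tfrac12w^\top Aw+o(\|w\|^2). \tag{4.2}
$$
If $G$ has a unique minimizer and is $C^2$ near it with Hessian $J\succ0$, then $0$ is regular and $A=J^{-1}$.

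**Proposition 4.3 (Normal limits).** Under Assumption 4.1, Lebesgue-almost every $u_0$ is regular. In each case below, $\sqrt n(\hat\theta_n-\theta^v)\to_dN(0,ABA)$, and the law of $\sqrt n(\theta_{\rm calib}-\hat\theta_n)$ under $Q_n$ converges weakly in probability to the same limit.

(i) The point $u_0=0$ is regular, $\tau$ is fixed and satisfies (4.1), and $B=b\{K(\theta_0)+\sigma^2I\}$.

(ii) The ratio $\tau/\sqrt n$ is constant, we condition on $v=\sqrt n\,u_0$ for a regular $u_0$, and $B=K(\theta_0)+\sigma^2I$.

Part (ii) involves no averaging over the shift. At almost every fixed prior center, even a singular model has a sandwich limit, and the draws reproduce it.

We now turn to lower bounds. Fix $P$, $\ell$, and $\rho$ satisfying Assumption 4.1, such that $G$ has a unique minimizer $\theta^*$ and is $C^2$ near it with Hessian $J\succ0$. Let $a$ be a unit vector with $k=a^\top K(\theta^*)a>0$. For large $n$, define the neighboring laws
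$$
dP_{n,t}=(1+tn^{-1/2}\psi)\,dP,\qquad
\psi(y)=-k^{-1/2}a^\top\{\nabla\ell(\theta^*;y)-\mathbb E\nabla\ell(\theta^*;Y_1)\}.
$$
A *procedure* is any random probability measure computed from the data, $v$, and independent auxiliary randomness. It may use knowledge of $P$, but not of $t$. Under $P_{n,t}$, the target is that of $P_{n,t}$.

**Theorem 4.4 (Two standard errors are necessary).** Let $v$ be independent of the data, with any fixed law having finite covariance $\Gamma$, and put $\omega=a^\top\Gamma a$. If procedures $Q_n'$ satisfy $\Delta(Q_n')\to0$ under $P_{n,t}$ for every $t\in[0,1]$, then $\omega\ge4k$ and
$$
\liminf_{n\to\infty}\;n\,\mathbb E_P\bigl[\operatorname{var}_{Q_n'}(a^\top J\theta)\bigr]\ge\frac\omega2\Bigl\{1-(1-4k/\omega)^{1/2}\Bigr\}. \tag{4.3}
$$

Thus $\Gamma\succeq4K(\theta^*)$ is necessary at every such problem, while $\Gamma\succ4K(\theta^*)$ is sufficient. For $\Gamma=\tau^2I$, the right side of (4.3) is $b(k)$. The limiting variance in Proposition 4.3(i) attains it along every eigenvector of $K(\theta^*)$ as $\sigma\downarrow0$.

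The last result shows that Theorem 4.2(i) is optimal up to logarithms when $\tau\le\sqrt n$.

**Proposition 4.5 (Unidentified problems need a diverging tilt).** Let $\Theta=[-1,1]$, $\rho=0$ on $\Theta$, and $\ell(\theta;y)=y\theta^2/2$. Let $Y_i=\pm1$ have mean $t/\sqrt n$, and let $v\sim N(0,\tau^2)$ with $\tau>0$. Put $\tau_+=\max(\tau,10)$. For every $n$ and every procedure $Q_n'$, there is $t\in[0,1]$ at which
$$
\Delta(Q_n')\ge\bigl(100\,\tau_+\sqrt{\log\tau_+}\bigr)^{-1}.
$$

## 5 Illustration

### 5.1 Sparse Huber regression for clustered observations

Consider the clustered Huber loss of Tamano and Tomo (2025), with fixed cluster size, bounded whitened covariates $x_j$, and a compact convex $\Theta$. For Huber threshold $c_H$, the gradient is bounded and
$$
\ddot\ell(\theta)=\sum_jx_jx_j^\top\mathbf 1\{|y_j-x_j^\top\theta|<c_H\}.
$$
The sets in the indicators are intersections of two half-spaces, so they form a Vapnik–Chervonenkis class. Assumption 4.1 therefore holds for every response distribution.

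With a ridge term plus any convex penalty, such as the lasso, fused lasso, or nuclear norm, $G$ is strongly convex and Theorem 4.2(iii) applies. The calibrated probability that $\theta^v$ has the same support as $\hat\theta_n$ is then asymptotically reliable. Intervals for the coefficients selected by $\hat\theta_n$ are asymptotically valid. Both statements are uniform, including over laws at which strict complementarity fails.

For a regular scalar problem, the limiting ratio of interval width to sandwich width is $\{b(k)/k\}^{1/2}$ as $\sigma\downarrow0$. Its values are as follows.

| Tilt in standard errors, $\tau/\sqrt k$ | $\downarrow2$ | 3 | 5 | 10 |
|---|---|---|---|---|
| Width ratio | 1.414 | 1.070 | 1.022 | 1.005 |

### 5.2 Singular models

With bounded data and compact $\Theta$, Assumption 4.1 holds for least squares with factorized matrices or smooth neural networks. It also holds for Gaussian location mixtures with softmax weights. Theorem 4.2(i) applies whether the population minimizers are isolated, form a manifold, or lie at a singularity. The analyst does not need to know which case occurs.

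## 6 Discussion

Calibration for all functionals is possible once the prior is shifted at random, and Section 4 identifies the cost in both the size of the shift and the width of the intervals.

The guarantee concerns $\theta^v$, the target under the prior actually used, and it averages over $v$ except in Proposition 4.3(ii). It does not cover the unshifted minimizer, for which Theorem 4.4 rules out such a guarantee. Under quadratic growth, the two targets differ by $O_p(\tau/\sqrt n)$. This is small compared with the shrinkage caused by a fixed penalty. It is not negligible relative to the interval width if the unshifted minimizer is itself the quantity of interest.

Three limitations remain. Each draw requires a global minimization, which may be hard for non-convex criteria. The noise must have a Lipschitz gradient, which excludes unsmoothed quantile and hinge losses. Finally, we have not optimized the dependence on the dimension.

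---

# Supplement

## A Proofs for Section 3

We first show that a random tilt produces quadratic growth. We then use this growth to replace empirical minimizers by population minimizers, and finally we compare Gaussian densities.

Throughout, $C$ denotes a changing constant of the form allowed in Theorem 3.1. We write $F=\sqrt{s_n}\,G$, $S=S_n$, $r=R/\tau$, and $\epsilon=\delta+r\log^3(e+1/r)$. The density of $N(0,\Sigma)$ is $\varphi_\Sigma$. Sections A.1 and A.2 assume that $F$ is infinite outside $\mathcal N$.

### A.1 Quadratic growth at a random tilt

Let $\kappa(u)$ be the largest $k\in[0,\infty]$ such that, for all $\theta$,
$$
F(\theta)-u^\top\theta\ge F\{T(u)\}-u^\top T(u)+\tfrac k2\|\theta-T(u)\|^2 .
$$
The sets $\{\kappa\ge k\}$ are closed, by lower semicontinuity of $F$ and compactness of $\mathcal N$. Part (i) below is a Gaussian form of the sliding-paraboloid argument behind Jensen's lemma (Crandall et al., 1992, Appendix).

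**Lemma A.1 (Growth and stability).**

(i) If $X$ is normal with covariance at least $a^2I$, then $P\{\kappa(X)<k\}\le2\sqrt p\,Rk/a$. In particular, the minimizer is unique for almost every tilt.

(ii) The map $T$ is $k^{-1}$-Lipschitz on $\{\kappa\ge k\}$.

(iii) If $w$ is $L$-Lipschitz on $\mathcal N$ and $\theta'$ minimizes $F(\theta)+w(\theta)-u'^\top\theta$, then
$$
\|\theta'-T(u)\|\le2(\|u'-u\|+L)/\kappa(u).
$$

*Proof.* For (i), translate $\mathcal N$ to be centered at zero. By conditioning on an independent normal summand, it suffices to treat $X\sim N(m,a^2I)$.

For each $x$, choose a minimizer $\theta_x$ of $F(\theta)-k\|\theta\|^2/2-x^\top\theta$, and put $u_x=x+k\theta_x$. The identity
$$
F(\theta)-u_x^\top\theta=\{F(\theta)-\tfrac k2\|\theta\|^2-x^\top\theta\}+\tfrac k2\|\theta-\theta_x\|^2-\tfrac k2\|\theta_x\|^2
$$
shows that $\kappa(u_x)\ge k$. Adding the optimality inequalities at $x$ and $x'$ gives $(x-x')^\top(\theta_x-\theta_{x'})\ge0$. Hence $\|u_x-u_{x'}\|\ge\|x-x'\|$. Also $\|u_x-x\|\le kR$.

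The ball of radius $t$ about $m$ is therefore a $1$-Lipschitz image of a subset of $\{u:\kappa(u)\ge k,\ \|u-m\|\le t+kR\}$. The latter set thus has at least the volume of that ball. We integrate this inequality over the level sets of the normal density. With $d=kR/a$ and $Z$ standard normal, this gives
$$
P\{\kappa(X)\ge k\}\ge\int(2\pi)^{-p/2}e^{-(\|z\|+d)^2/2}\,dz
=\mathbb Ee^{-d\|Z\|-d^2/2}\ge1-d\sqrt p-d^2/2 .
$$
This proves (i) for $d\le1$, and the claim is trivial otherwise.

For (ii), adding the growth inequalities at $u$ and $u'$ gives $k\|T(u)-T(u')\|^2\le(u-u')^\top\{T(u)-T(u')\}$. For (iii), growth at $u$ and optimality of $\theta'$ give
$$
\tfrac12\kappa(u)\|\theta'-T(u)\|^2\le(\|u'-u\|+L)\|\theta'-T(u)\| .\qquad\square
$$

We use part (i) in the following form. Let $H$ be one plus the sum of the norms of at most three standard normal vectors. Let $X$ be normal with covariance at least $\tau^2I/2$, depending on $H$ in any way. Then
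$$
\mathbb E\min\{1,H^3/\kappa(X)\}\le C\epsilon . \tag{A.1}
$$
To see this, put $L=\log(e+1/r)$. Gaussian concentration gives $H^3\le CL^{3/2}$ outside an event of probability at most $3r$. By Lemma A.1(i), the remaining contribution is at most $\int_0^1\min(1,CrL^{3/2}/t)\,dt\le CrL^{5/2}$.

### A.2 From empirical to population minimizers

**Lemma A.2 (Change of variables).** Fix data in $E$, a point $\theta_1\in\mathcal N$, a vector $m$, and $\Sigma\succeq\sigma^2I$. For standard normal $Z$, put $X=m+\Sigma^{1/2}Z$ and $Y=X+S(\theta_1)$. Then
$$
\begin{aligned}
&\bigl\|\operatorname{Law}[T_n(X),\,X+S\{T_n(X)\}]-\operatorname{Law}[T(Y),\,Y]\bigr\|_{\rm TV}\\
&\qquad\le C\,\mathbb E\min\bigl\{1,\ \kappa(Y)^{-1}+(1+\|Z\|)\|T(Y)-\theta_1\|\bigr\}.
\end{aligned}
$$

*Proof.* On $\{\kappa\ge2\Lambda\}$, define $\Psi(y)=y-S\{T(y)\}$. The empirical criterion at tilt $\Psi(y)$ is
$$
\{F(\theta)-y^\top\theta\}+[W_n(\theta)-\nabla W_n\{T(y)\}^\top\theta].
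$$
Relative to $\theta=T(y)$, the first term increases by at least $\Lambda\|\theta-T(y)\|^2$, and the second decreases by at most half that amount. Hence
$$
T_n\{\Psi(y)\}=T(y),\qquad \Psi(y)+S[T_n\{\Psi(y)\}]=y . \tag{A.2}
$$
In particular, $\Psi$ is injective.

Partition its domain into the sets $\{2^j\Lambda\le\kappa<2^{j+1}\Lambda\}$, $j\ge1$, and the set $\{\kappa=\infty\}$, labeled $j=\infty$. On the $j$th set, Lemma A.1(ii) shows that $\Psi$ is bi-Lipschitz with lower constant $1-2^{-j}\ge1-2\Lambda/\kappa$. The images are disjoint. Therefore, for every Borel $f\ge0$,
$$
\int f(x)\,dx\ge\int_{\{\kappa\ge2\Lambda\}}f\{\Psi(y)\}\{1-2\Lambda/\kappa(y)\}^p\,dy .
$$

For a Borel set $\mathcal A$, take $f(x)=\mathbf 1_{\mathcal A}[T_n(x),x+S\{T_n(x)\}]\,\varphi_\Sigma(x-m)$. Put $d=\Sigma^{-1/2}[S\{T(Y)\}-S(\theta_1)]$. By (A.2),
$$
P\bigl([T_n(X),X+S\{T_n(X)\}]\in\mathcal A\bigr)
\ge\mathbb E\Bigl[\mathbf 1_{\mathcal A}\{T(Y),Y\}\,\{1-2\Lambda/\kappa(Y)\}_+^p\,e^{Z^\top d-\|d\|^2/2}\Bigr].
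$$
The factor multiplying the indicator is at least
$$
1-\min\{1,\ 2p\Lambda/\kappa(Y)+(1+\|Z\|)\|d\|\},
$$
and $\|d\|\le\Lambda\|T(Y)-\theta_1\|/\sigma$. A one-sided bound valid for all $\mathcal A$ bounds the total-variation distance. $\square$

### A.3 Calibration and coverage

*Proof of Theorem 3.1.* We may assume $\delta\le\gamma\sigma^2/2$, since otherwise the bound is trivial. We first treat the case in which $F$ is infinite outside $\mathcal N$.

*Preliminary bounds.* Assumption 2.2 gives $\tau\ge2\sigma$. Write
$$
B_u=b[K\{T(u)\}+\sigma^2I],\qquad B_c=b\{K(\theta_c)+\sigma^2I\},
$$
where $\theta_c$ is the center of $\mathcal N$. These matrices, and $\hat B$ on $E$, lie between $\sigma^2I$ and $\min(C,\tau^2/2)I$.

Each matrix $M$ to which $b$ is applied here satisfies $I-4M/\tau^2\succeq\gamma I/2$. The matrix square root is $(2\sqrt a)^{-1}$-Lipschitz on matrices bounded below by $aI$. Hence $b$ is $\sqrt{2/\gamma}$-Lipschitz on these arguments.

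For $\Sigma,\Sigma'\succeq aI$, differentiation along the segment between them gives
$$
|\log\varphi_\Sigma(x)-\log\varphi_{\Sigma'}(x)|\le\tfrac12\|\Sigma-\Sigma'\|\,(p/a+\|x\|^2/a^2). \tag{A.3}
$$
Combined with the usual bound for a shift of the mean, this gives, for covariances between $\sigma^2I$ and $CI$,
$$
\|N(m,\Sigma)-N(m',\Sigma')\|_{\rm TV}\le C(\|m-m'\|+\|\Sigma-\Sigma'\|). \tag{A.4}
$$

Put $\hat m=(I-\tau^{-2}\hat B)v$ and $m^\circ=(I-\tau^{-2}B_v)v$, and define
$$
U=\hat u+S(\hat\theta_n),\qquad U^\circ=m^\circ+\sigma\zeta+S(\theta^v),\qquad Y^\circ=U^\circ+B_{U^\circ}^{1/2}\xi .
$$
Let $H=1+\|v\|/\tau+\|\zeta\|+\|\xi\|$. On $E$, each of $\hat u,U,U^\circ,Y^\circ$ is within $CH$ of $v$. By Lemma A.1(iii),
$$
\tilde\theta_n,\ \hat\theta_n,\ T(U),\ T(U^\circ),\ T(Y^\circ)\quad\text{are within } CH/\kappa(v)\text{ of }\theta^v . \tag{A.5}
$$
So on $E$ the matrices $\hat B,B_v,B_U,B_{U^\circ}$ differ pairwise by at most $CH\{\delta+1/\kappa(v)\}$. Consequently,
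$$
\|\hat m-m^\circ\|+\|U-U^\circ\|+\|\hat B-B_{U^\circ}\|+\|B_U-B_{U^\circ}\|\le CH^2\{\delta+1/\kappa(v)\}. \tag{A.6}
$$
By (A.1), the minimum of one and the right side has expectation at most $C\epsilon$.

*Step 1: reversing the Gaussian pair.* Define the kernel $\mu_u=N(u,B_u)$ and the law $\nu=N(0,\tau^2I-B_c)$. We claim that
$$
\|\operatorname{Law}(U^\circ,v)-\nu\otimes\mu\|_{\rm TV}\le C\epsilon . \tag{A.7}
$$

For a Borel set $\mathcal A$, the function $x\mapsto P(x+\sigma\zeta\in\mathcal A)$ has derivatives up to order three bounded by $C$. Since $v$ is independent of the data, Assumption 2.1(i) applies at $\theta^v$ conditionally on $v$. It shows that $S(\theta^v)+\sigma\zeta$ is conditionally within $C\delta$, in total variation, of the centered normal law with covariance $K(\theta^v)+\sigma^2I=B_v-\tau^{-2}B_v^2$. Thus $\operatorname{Law}(U^\circ,v)$ is within $C\delta$ of the law with density
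$$
\begin{aligned}
q(u,v)&=\varphi_{\tau^2I}(v)\,\varphi_{B_v-\tau^{-2}B_v^2}\{u-(I-\tau^{-2}B_v)v\}\\
&=\varphi_{\tau^2I-B_v}(u)\,\varphi_{B_v}(v-u).
\end{aligned}
$$
For a constant matrix $B$ in place of $B_v$, these are the two factorizations of one normal density. That identity holds for all $(u,v,B)$ with $0\prec B\prec\tau^2I$, so we may substitute $B=B_v$.

The density of $\nu\otimes\mu$ is $q'(u,v)=\varphi_{\tau^2I-B_c}(u)\varphi_{B_u}(v-u)$. Under $q$, write $v=\tau Z_1$ and $u=m^\circ+\{K(\theta^v)+\sigma^2I\}^{1/2}Z_2$, and put $H'=1+\|Z_1\|+\|Z_2\|$. Then $\|u-v\|+\|u\|/\tau\le CH'$. Moreover, $\|B_v-B_c\|\le CR$, and Lemma A.1(iii) gives $\|B_u-B_v\|\le CH'/\kappa(v)$. Apply (A.3) to the first factors with $a=\tau^2/2$ and to the second with $a=\sigma^2$. This gives
$$
|\log(q'/q)|\le CrH'^2+CH'^3/\kappa(v).
$$
The total-variation distance between the two densities is $\mathbb E_q(1-q'/q)_+\le\mathbb E_q\min\{1,|\log(q'/q)|\}$. Now (A.1) proves (A.7).

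By (A.7), the law of $U^\circ$ is within $C\epsilon$ of $\nu$. Hence the law of $Y^\circ$ is within $C\epsilon$ of the second marginal of $\nu\otimes\mu$, which is itself within $C\epsilon$ of $N(0,\tau^2I)$. Therefore (A.1) also gives
$$
\mathbb E\min\{1,1/\kappa(U^\circ)\}+\mathbb E\min\{1,1/\kappa(Y^\circ)\}\le C\epsilon . \tag{A.8}
$$

*Step 2: the center.* Condition on $v$ and on data in $E$. Then $(\hat\theta_n,U)$ is the image of $N(\hat m,\sigma^2I)$ under $x\mapsto[T_n(x),x+S\{T_n(x)\}]$. Replace $\hat m$ by $m^\circ$, using (A.4) and (A.6). Then apply Lemma A.2 with $m=m^\circ$, $\Sigma=\sigma^2I$, and $\theta_1=\theta^v$, so that $Y=U^\circ$. Averaging the errors by (A.1), (A.5), and (A.8), and adding $P(E^c)$, we obtain
$$
\|\operatorname{Law}(\hat\theta_n,U,v)-\operatorname{Law}\{T(U^\circ),U^\circ,v\}\|_{\rm TV}\le C\epsilon . \tag{A.9}
$$

*Step 3: the draws.* Condition also on $\zeta$, and compare successively
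$$
Q_n=(T_n)_\#N(\hat m+\sigma\zeta,\hat B),\qquad
(T_n)_\#N(m^\circ+\sigma\zeta,B_{U^\circ}),\qquad
T_\#\mu_{U^\circ},\qquad T_\#\mu_U .
$$
The first and third distances are controlled by (A.4) and (A.6). The second is controlled by Lemma A.2 with $m=m^\circ+\sigma\zeta$, $\Sigma=B_{U^\circ}$, and $\theta_1=\theta^v$, so that $Y=Y^\circ$. Averaging as in Step 2 gives
$$
\mathbb E\|Q_n-T_\#\mu_U\|_{\rm TV}\le C\epsilon . \tag{A.10}
$$

*Step 4: conclusion.* By (A.7) and (A.9), $\operatorname{Law}(\hat\theta_n,U,\theta^v)$ is within $C\epsilon$ of the law of $\{T(u),u,\theta\}$, where $u\sim\nu$ and $\theta\mid u\sim T_\#\mu_u$. In the latter law, replace the distribution of the first two coordinates by $\operatorname{Law}(\hat\theta_n,U)$, keeping the kernel $T_\#\mu_u$. This costs at most another $C\epsilon$.

For two joint laws with the same first marginal, the total-variation distance is the expected distance between their conditional laws. With $\mathcal G=\sigma(\hat\theta_n,U)$, it follows that
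$$
\mathbb E\|\operatorname{Law}(\theta^v\mid\mathcal G)-T_\#\mu_U\|_{\rm TV}\le C\epsilon .
$$
Together with (A.10), this proves (3.2).

For general $F$, run (3.1) a second time with the same data, $v$, $\zeta$, and $\xi$, but with $\rho$ set to infinity outside $\mathcal N$. Every tilt used has a density given the data. By Lemma A.1(i), applied to the population and empirical criteria, the restricted minimizers are almost surely unique. The two runs therefore agree whenever the four original points lie in $\mathcal N$.

Take $U$ from the restricted run. Returning to the original run changes $\operatorname{Law}(\hat\theta_n,U,\theta^v)$ by at most $\delta$, and changes $Q_n$ by at most $\delta$ in expected total variation. Step 4 then applies as before. $\square$

*Proof of Corollary 3.2.* Let $Q^*=\operatorname{Law}(\theta^v\mid\mathcal G)$, and define $\pi_g^*$ from $Q^*$ with the same $V_0$. Given $\mathcal G$, the functional is fixed and $\pi_g^*$ is uniform. Also $|\pi_g-\pi_g^*|\le\|Q_n-Q^*\|_{\rm TV}$. Markov's inequality gives $|P(\pi_g\le\alpha)-\alpha|\le t+\varepsilon_n/t$ for all $t>0$, and we optimize over $t$. The equal-tailed interval covers whenever $\alpha/2<\pi_g<1-\alpha/2$. This proves (i).

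For (ii), couple each calibrated draw with a draw from $Q^*$, conditionally on $(\mathcal D_n,v,\zeta)$. The two laws change by at most $D\varepsilon_n$ and $(D+1)\varepsilon_n$. After this replacement they coincide, because the new draws and $\theta^v$ are independent with law $Q^*$ given $\mathcal G$. $\square$

## B Proofs for Section 4

### B.1 Uniform rates

*Proof of Theorem 4.2.* On $\{\|\theta\|\le3c\}$, put
$$
\Xi_n=\sup\|S_n\|+\operatorname{Lip}(S_n)+\sqrt n\,\sup\|\hat K_n-K\| .
$$
The entries of $\nabla\ell$ and their pairwise products are bounded and Lipschitz in $\theta$. Like the entries of $\ddot\ell$, they therefore have polynomial covering numbers. By Assumption 4.1, $\Xi_n$ is at most a constant times the sum of the empirical-process suprema over these finitely many classes.

Each supremum has expectation at most a constant times the uniform entropy integral of its class (van der Vaart and Wellner, 1996, Theorem 2.14.1). The bounded-differences inequality then gives
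$$
P\{\Xi_n>C_0(1+x)\}\le e^{-x^2},\qquad x\ge0. \tag{B.1}
$$
Replacing the bounded summands of $S_n(\theta)$ one at a time by normal vectors, with a third-order Taylor expansion, gives Assumption 2.1(i) with error $C_0/\sqrt n$.

Thus, for any $1\le N\le\sqrt n$, Assumption 2.1 holds on every ball inside $\{\|\theta\|\le3c\}$, with $\Lambda=C_0\sqrt{\log(eN)}$ and $\delta=\Lambda/N$. If the other hypotheses of Theorem 3.1 hold with $R/\tau\le C_0/N$, then
$$
\varepsilon_n\le C_0\{\log(eN)\}^{C_0}/N . \tag{B.2}
$$

For (i), take $\mathcal N=\{\|\theta\|\le c\}$, $N=n_\tau$, and $\gamma=1/2$. Assumption 2.2 holds once $\tau$ exceeds a constant, and the claim is trivial otherwise.

For (ii) and (iii), it suffices to consider large $n$. With probability at least $1-4/n$, the variables $\Xi_n$, $\|v\|/\tau$, $\|\zeta\|$, and $\|\xi\|$ are at most $C_0\sqrt{\log n}$. All tilts in (3.1) then have norm at most $C_0\tau\sqrt{\log n}$. Comparison with $\theta^*$ shows that each of the four points in Theorem 3.1 satisfies
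$$
\phi(\|\theta-\theta^*\|)\le G(\theta)-G(\theta^*)\le t_n\|\theta-\theta^*\|,\qquad t_n=C_0\tau\sqrt{(\log n)/n}.
$$
We center $\mathcal N$ at $\theta^*$. In (ii), since $\|\theta-\theta^*\|\le2c$, we can take a deterministic radius $R_n\to0$ with $R_n\ge\tau/\sqrt n$, and $N=\tau/R_n$. In (iii), we take $R_n=\min(2c,t_n/c_1)$ and $N=\sqrt{n/\log n}$.

In both cases $R_n/\tau^2\to0$ uniformly. Hence (4.1) and the Lipschitz continuity of $K$ give Assumption 2.2 for large $n$, and (B.2) completes the proof. $\square$

### B.2 Normal limits

**Lemma B.1 (Expansion at a regular tilt).** Let $u_0$ be regular and fix $L<\infty$. Let $\|u\|\le L$, and let $\nabla w$ be bounded by $L$ and $L$-Lipschitz on $\{\|\theta\|\le c\}$. Uniformly over such $u$ and $w$, every minimizer $\theta_n$ of $\sqrt n\{G(\theta)-u_0^\top\theta\}+w(\theta)-u^\top\theta$ satisfies
$$
\sqrt n(\theta_n-\theta_0)=A\{u-\nabla w(\theta_0)\}+o(1).
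$$

*Proof.* Absorb $u_0$ into $G$, and put $h=n^{-1/2}$ and $y=u-\nabla w(\theta_0)$. By quadratic growth, both $\theta_n$ and any minimizer of $G(\theta)-hy^\top\theta$ are within $O(h)$ of $\theta_0$. At such points, $hw$ differs from its linearization at $\theta_0$ by $O(h^3)$. Hence $hy^\top\theta_n-G(\theta_n)\ge G^*(hy)-O(h^3)$.

For a unit vector $e$ and fixed $t>0$, it follows that
$$
G^*(hy+hte)\ge G^*(hy)+ht\,e^\top\theta_n-O(h^3).
$$
Substituting (4.2) gives $e^\top\{(\theta_n-\theta_0)/h-Ay\}\le t\|A\|/2+o(1)$, uniformly in $e$. Let $n\to\infty$ and then $t\downarrow0$. $\square$

*Proof of Proposition 4.3.* Quadratic growth holds at almost every $u_0$ by Lemma A.1(i). By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere (Crandall et al., 1992, Appendix). This applies to $G^*$. Since $\theta_0$ is a subgradient of $G^*$ at $u_0$, we obtain (4.2).

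By (B.1), Lemma B.1 applies in probability with $w=W_n$. It applies with $w=0$ to the target. In both cases $\tilde\theta_n\to_p\theta_0$, so $\hat B\to_pB$, and
$$
\begin{aligned}
\sqrt n(\hat\theta_n-\theta^v)&=A\{S_n(\theta_0)+\sigma\zeta-\tau^{-2}Bv\}+o_p(1),\\
\sqrt n(\theta_{\rm calib}-\hat\theta_n)&=AB^{1/2}\xi+o_p(1).
\end{aligned}
$$
In case (i), the term in braces is asymptotically normal with covariance $K(\theta_0)+\sigma^2I+\tau^{-2}B^2=B$. In case (ii), $\tau^{-2}v\to0$, and the limiting covariance is again $B$. The second expansion gives the conditional limit, because $\xi$ is independent of $(\mathcal D_n,v,\zeta)$. $\square$

### B.3 Lower bounds

The next lemma is a quantitative form of the link between two notions of calibration for binary forecasts (Gneiting and Ranjan, 2013).

**Lemma B.2 (Calibrated probabilities).** For a Borel set $\mathcal A$, put $\chi=\mathbf 1_{\mathcal A}(\theta^v)$ and $q=Q(\mathcal A)$. Then
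$$
|\mathbb E(\chi-q)|\le2\Delta(Q),\qquad|\mathbb E\{(\chi-q)q\}|\le7\Delta(Q).
$$

*Proof.* Take $g=\mathbf 1_{\mathcal A}$. Given $(\chi,q)$, the variable $\pi_g$ is uniform on $[1-q,1]$ if $\chi=1$ and on $[0,1-q]$ otherwise. Hence
$$
\mathbb E(\pi_g\mid\chi,q)=\tfrac12+\tfrac12(\chi-q),\qquad
\mathbb E(\pi_g^2\mid\chi,q)=\tfrac13+\tfrac13(\chi-q)(2-q).
$$
The first two moments of $\pi_g$ are within $\Delta(Q)$ of $1/2$ and $1/3$, which gives both bounds. $\square$

*Proof of Theorem 4.4.* We combine Lemma B.2 with the variance bound of Chapman and Robbins (1951). Put
$$
x(\theta)=\sqrt{n/k}\;a^\top J(\theta-\theta^*),\qquad V=a^\top v/\sqrt k .
$$
Under $P_{n,t}$, the scaled population criterion is $\sqrt n\,G+tw$, where $w(\theta)=\mathbb E_P\{\psi(Y_1)\ell(\theta;Y_1)\}$ and $\nabla w(\theta^*)=-K(\theta^*)a/\sqrt k$. Lemma B.1 gives $x(\theta^v)\to V+t$ for each value of $v$.

Fix a large $L$, and let $f$ be truncation to $[-L,L]$. Put $X=f\{x(\theta^v)\}$ and $m=\int f\circ x\,dQ_n'$. We claim that, under each $P_{n,t}$,
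$$
\mathbb E(X-m)\to0,\qquad
\mathbb E\Bigl\{X^2-\int(f\circ x)^2\,dQ_n'\Bigr\}\to0,\qquad
\mathbb E\{(X-m)m\}\to0. \tag{B.3}
$$

Write $q_s=Q_n'(x>s)$ and $D_s=\mathbf 1\{x(\theta^v)>s\}-q_s$. The first two expectations are $\int_{-L}^L\mathbb ED_s\,ds$ and $\int_{-L}^L2s\,\mathbb ED_s\,ds$. They vanish in the limit by Lemma B.2. Applying that lemma to $\{x>s\}$, $\{x>s'\}$, and their difference gives
$$
|\mathbb E(D_sq_{s'}+D_{s'}q_s)|\le21\Delta(Q_n').
$$
Since $X-m=\int_{-L}^LD_s\,ds$ and $m=-L+\int_{-L}^Lq_s\,ds$, symmetrizing the double integral proves the third limit.

Now work under $P$, along any subsequence on which $\operatorname{var}(m)$ converges, with limit $y$. Put $\omega_L=\operatorname{var}f(V)$. By (B.3) and bounded convergence,
$$
\operatorname{cov}\{m,f(V)\}\to y,\qquad
\mathbb E\operatorname{var}_{Q_n'}(f\circ x)\to z:=\omega_L-y .
$$
Let $\mathcal L_{n,t}$ be the likelihood ratio of the sample under $P_{n,t}$ to that under $P$. Its variance is $(1+t^2/n)^n-1\to e^{t^2}-1$. The first limit in (B.3) gives
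$$
\operatorname{cov}(m,\mathcal L_{n,t})\to\mathbb Ef(V+t)-\mathbb Ef(V).
$$
The variables $f(V)$ and $\mathcal L_{n,t}$ are independent. Bessel's inequality therefore yields
$$
y\ge\frac{y^2}{\omega_L}+\frac{\{\mathbb Ef(V+t)-\mathbb Ef(V)\}^2}{e^{t^2}-1}.
$$
As $t\downarrow0$, the last term tends to $p_L^2$, where $p_L=P(-L\le V<L)>0$. The case $\omega_L=0$ cannot occur. It would force $y=0$, while the inequality without its first right-hand term would give $y\ge p_L^2$.

Since $y-y^2/\omega_L=z-z^2/\omega_L$, we conclude that
$$
\omega_L\ge4p_L^2,\qquad z\ge\frac{\omega_L}2\Bigl\{1-(1-4p_L^2/\omega_L)^{1/2}\Bigr\}.
$$
Truncation does not increase variance, so the lower bound on $z$ also holds for $\liminf\mathbb E\operatorname{var}_{Q_n'}(x)$. As $L\to\infty$, we have $\omega_L\to\omega/k$ and $p_L\to1$. Multiplying by $k$ proves both assertions. $\square$

*Proof of Proposition 4.5.* Here $\sqrt n\,G(\theta)=t\theta^2/2$ on $[-1,1]$. Let $\mathcal A=(-1,1)$. Almost surely, $\theta^v\in\mathcal A$ exactly when $|v|<t$.

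Take $t=(\log\tau_+)^{-1/2}$, and let $\bar\Delta$ be the larger of the calibration errors at $0$ and at $t$. Lemma B.2 gives
$$
\mathbb E_0Q_n'(\mathcal A)\le2\bar\Delta,\qquad
\mathbb E_tQ_n'(\mathcal A)\ge P(|v|<t)-2\bar\Delta\ge0.79\,t/\tau_+-2\bar\Delta .
$$
The likelihood ratio is at most $\exp(tn^{-1/2}\sum_iY_i)$. By Hoeffding's inequality, $n^{-1/2}\sum_iY_i\le t+2/t$ with probability at least $1-\tau_+^{-2}$ under $t$. On this event the ratio is at most $e^3$. Hence
$$
\mathbb E_tQ_n'(\mathcal A)\le2e^3\bar\Delta+\tau_+^{-2}.
$$
Since $\tau_+^{-2}\le0.16\,t/\tau_+$, we obtain $(2+2e^3)\bar\Delta\ge0.63\,t/\tau_+$, which implies the claim. $\square$
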